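# How Sparse Can an Efficient Deployment Network Be?

Claude

*Autonomous unpublished manuscript*

When supply is matched to demand in a single stage, a few well-chosen links do nearly as well as full flexibility. We ask whether this remains true when each resource serves a long sequence of tasks. Our setting is the roving team problem of Yan, Gao and Teo (2018), in which teams are routed after demand is observed and the objective is the expected number of teams.

Suppose that demands are independent, lie in $[0,1]$ and have means at least $p$. Consider any transitive acyclic network whose $n$ tasks need $w$ dedicated routes, and let $\ell=\ln(2+n/w)$. We prove that $O(p^{-4}\varepsilon^{-6}\,\ell\ln 2\ell)$ outgoing arcs per task keep the expected number of teams within a factor $1+\varepsilon$ of full flexibility. A simulation procedure finds these arcs. Without transitivity, the bound holds for the average number of arcs per task, with a further factor $O(\varepsilon^{-2}\ln 2n)$.

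We also prove two limits. With independent fair demands, a constant number of arcs per task is not always enough, and no bound polynomial in $1/\varepsilon$ can have an exponent of $\ell$ below one. With only $j$-wise independent demands, for any fixed $j$, some networks need $n^{1+\Omega(1)}$ arcs to obtain any fixed share of the benefit of flexibility.

*Key words:* Sparse Design, Workforce Deployment, Stochastic Network Flow, Minimum Path Cover, Graph Containers

## 1. Introduction

An operator of mobile teams can put each team on a fixed route, or let any team go to any task that it can reach in time. Fixed routes are easy to manage but leave teams idle. Free routing saves teams, but every possible transfer must be planned for. The design problem is to find a short list of transfers that delivers most of the savings.

Yan, Gao and Teo (2018) posed this problem for the backup security teams at Changi Airport. Each node of their network is a gate and a time window in which a team may be needed, and an arc means that one team can serve both nodes. They deleted arcs according to the dual prices of a distributionally robust conic program. On a network with 40 nodes and independent demands, about 100 of the 561 arcs performed as well as all of them. Their analysis bounds the loss from deleting one arc. It does not say how many arcs are needed, or whether a sparse and efficient structure exists for other timetables.

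The difficulty is the length of the routes. The number of teams is set by the single worst bottleneck in the timetable. A structure that handles 99% of the transfers correctly can still need many more teams than full flexibility. Over a long horizon, even very unlikely demand patterns will occur somewhere, and the structure must cope with them too.

This paper makes three contributions.

First, sparse and efficient structures exist in every acyclic network when demands in $[0,1]$ are independent with means bounded away from zero. In a transitive network, the number of arcs per task is almost linear in the *logarithm* of the average route length, and does not otherwise depend on the size of the network (Theorem 1). Without transitivity, a polylogarithmic number per task suffices on average (Theorem 2). The results allow arbitrary correlation along each dedicated route. The same structure also works for all distributions in a relative entropy ball.

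Second, some growth with the horizon is necessary, even for independent demands with probability $1/2$. Among bounds that are polynomial in $1/\varepsilon$, the exponent of the logarithm in Theorem 1 is optimal (Theorem 3).

Third, independence cannot be replaced by moment information. Demands can share all moments up to any fixed order with independent demands, and yet admit no efficient structure of near-linear size (Theorem 4).

Section 2 reviews related work. Section 3 presents the model and the design method. Section 4 applies them to roving teams and states the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Literature Review

**(1) Process Flexibility.** Jordan and Graves (1995) identified the value of chaining in plant–product networks. Guarantees for sparse designs were later obtained by Chou et al. (2010), Chen et al. (2015) and Li et al. (2026), among others. These works concern a single stage of assignment. Yan et al. (2018) carried the design question over to deployment networks.

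**(2) Stochastic Matching and Path Covers.** The closest guarantees for arbitrary networks concern matchings. When edges are present independently with probability $p$, a bounded-degree subgraph preserves a $1-\varepsilon$ fraction of the expected maximum matching (Behnezhad et al. 2020, Azarmehr et al. 2025). Behnezhad (2026) made the degree polynomial in $1/(\varepsilon p)$. Ahmadian et al. (2026) showed that $O(\varepsilon^{-2})$ edges per request suffice under independent vertex arrivals.

In a transitive network, the number of teams equals the number of active tasks minus the size of a maximum matching. A guarantee of matching type therefore allows an error of order $\varepsilon n$, although at most $w$ teams are needed. Reducing this error to $\varepsilon w$ through such bounds would take a degree polynomial in $n/w$. Theorem 1 needs only a nearly logarithmic degree, and Theorem 3 shows that the bounded-degree guarantees for matchings do not extend to path covers.

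For deterministic demand, Cáceres et al. (2022) showed that some minimum path cover uses fewer than $2n$ distinct arcs. We know of no earlier near-linear guarantee for the expected size of a random path cover.

**(3) Methods.** Sampling from the optimal solutions of simulated instances follows Behnezhad et al. (2019). Linking a node to one extreme neighbor in each chain is due to Jagadish (1990). We cover dual solutions by a small family, in the spirit of the container method of Kleitman and Winston (1982) and the witness covers of Maehara and Yamaguchi (2017). Our main technical step is a container statement for directed cuts, in which the logarithm of the number of containers is a small fraction of the *number of teams*.

Theorem 3 uses the induced matchings of Ruzsa and Szemerédi (1978) and Fischer et al. (2002). Ahmadian et al. (2026) also hide an induced matching behind independent arrivals, to bound the dependence on $\varepsilon$. The construction for Theorem 4 is related to the positive matchings of Yoshida (2026).

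## 3. A Stochastic Network Flow Model and Sparse Design

Let $G=(V,A)$ be a directed acyclic network with $n$ nodes. It is *transitive* if $(u,v),(v,v')\in A$ implies $(u,v')\in A$. A *structure* is a set $H\subseteq A$. A source $s$ and a sink $t$ are linked to every node, and these links are not counted. For demand $d\in[0,1]^V$, the number of teams needed under $H$ is

$$
Z_H(d)=\min_{x\ge0}\Big\{\sum_v x_{sv}:\ x_{sv}+\sum_{(u,v)\in H}x_{uv}=x_{vt}+\sum_{(v,u)\in H}x_{vu}\ge d_v\ \ \forall v\in V\Big\}.\tag{1}
$$

This is model (13) of Yan et al. (2018). Write $Z=Z_A$ for full flexibility, and $m=\mathbf E Z(d)$ for random $d$. We call $H$ *$\varepsilon$-efficient* if $\mathbf EZ_H\le(1+\varepsilon)m$.

Our assumptions are as follows.

- **A1.** We are given a dedicated structure $H_0\subseteq A$ and a partition of $V$ into chains $C_1,\dots,C_w$, each totally ordered by reachability in $H_0$.
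- **A2.** Demands lie in $[0,1]$, and the $w$ vectors $(d_v)_{v\in C_i}$ are independent. Dependence within a chain is unrestricted.
- **A3.** We are given a number $\kappa$ with $w\le\kappa m$.

Since $Z\le w$, we have $\kappa\ge1$. Throughout, $\ell=\ln(2+n/w)$.

The basic case is that of independent demands with means at least $p$. Take $w=Z(\mathbf 1)$ and obtain the chains from a minimum path cover. Then $H_0$ can be chosen with fewer than $2n$ arcs (Cáceres et al. 2022), and with at most one outgoing arc per node if $G$ is transitive. Since $Z$ is convex, monotone and homogeneous, $m\ge Z(\mathbf Ed)\ge pw$. So A1–A3 hold with $\kappa=1/p$.

### 3.1. Reformulation by Cuts

An *antichain* of $H$ is a set of nodes no two of which are joined by a directed path in $H$. For a vector $y$ and a set $S$, write $y(S)$ for the sum of $y$ over $S$. The weighted form of Dilworth's (1950) theorem states that

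$$Z_H(d)=\max\{d(I): I\text{ is an antichain of }H\}.\tag{2}$$

Call a node set *initial* if it meets every chain in a prefix. For initial sets $P,Q$, define the backward and forward arcs

$$
\mathrm{Bw}(P,Q)=\{(u,v)\in A:u\notin P,\ v\in Q\},\qquad \mathrm{Fw}(P,Q)=\{(u,v)\in A:u\in P,\ v\notin Q\}.
$$

A *cut* is such a pair with $P\subseteq Q$. One may think of $Q$ as the tasks that have started and $P$ as those that have finished. A cut is *$H$-closed* if no arc of $H$ is backward.

Fix an optimal flow $x(d)$ for the full network by a measurable rule, and let

$$q_{uv}=\mathbf E\,x_{uv}(d),\qquad (u,v)\in A.$$

If $G$ is transitive, paths can skip over-served nodes. In that case we choose $x(d)$ with throughput exactly $d_u$ at each node $u$, so that $\sum_v x_{uv}(d)\le1$.

Fix $0<\varepsilon\le1$ and put $\delta=\varepsilon/8$. The next proposition reduces efficiency to a deterministic condition on the mean flow $q$.

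**Proposition 1.** *Assume A1 and A2, and let $H\supseteq H_0$. Suppose that $\mathcal F$ is a family of at most $e^{\delta^2m}$ arc sets, each with $q(F)\le\delta m$, and that the backward set of every $H$-closed cut is contained in a member of $\mathcal F$. Then:*

*(i) $\mathbf EZ_H\le(1+\varepsilon)m$;*

*(ii) $\Pr[Z_H>(1+\varepsilon)m]\le e^{-\varepsilon^2m/16}$;*

*(iii) $\mathbf E_\nu Z_H\le(1+\varepsilon)\mathbf E_\nu Z$ for every demand distribution $\nu$ whose relative entropy with respect to the law of $d$ is at most $\varepsilon^2m/64$.*

### 3.2. Simulation-Based Design

Set

$$
\gamma=\frac{\delta^2}{\kappa},\quad \tau=\frac{\gamma}{100\ln(1/\gamma)},\quad \sigma=\frac{\tau}{\ell},\quad R=\Big\lceil\frac{80\kappa(1+\ln\ell)}{\delta\sigma\tau}\Big\rceil,\quad K=5R.\tag{3}
$$

Then $R=O(\kappa^4\varepsilon^{-6}\ell\ln2\ell)$. The procedure in Table 1 takes a set $E\subseteq A$ of arcs to sample, and integers $N_u\ge R\sum_{v:(u,v)\in E}q_{uv}$. Each chain keeps a short list of the chains to which it has recently sent teams in simulation.

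**Table 1. Design Procedure**

| Step | Action |
|---|---|
| 1 | Set $H=H_0$. Treat each chain separately: start with an empty list, visit its nodes in order, and carry out Steps 2–4 at each node $u$. |
| 2 | Run $N_u$ independent trials. A trial proposes the arc $(u,v)\in E$ with probability $Rq_{uv}/N_u$, and proposes nothing with the remaining probability. |
| 3 | After each proposal $(u,v)$, check whether the chain of $v$ is on the list. If not, record the proposal as a *marker* and append that chain. If the list then has more than $K$ entries, drop the oldest. |
| 4 | For every chain that was on the list at any time during the visit to $u$, add to $H$ the arc of $A$ from $u$ to its earliest out-neighbor in that chain, if there is one. |

The procedure adds at most $K+N_u$ arcs at node $u$. For transitive networks we take $E=A$ and $N_u=R$. A trial then consists of drawing a fresh demand vector $d$, solving (1), and proposing $(u,v)$ with probability $x_{uv}(d)$. So $q$ never has to be computed.

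**Proposition 2.** *Assume A1–A3. With probability at least $1-2e^{-\ell w}$, the output $H$ has both of the following properties.*

*(a) Every $H$-closed cut has $q(\mathrm{Bw}\cap E)\le m$.*

*(b) There is a family of at most $e^{\delta^2m/2}$ subsets of $E$, each of $q$-weight at most $\delta m/2$, such that $\mathrm{Bw}\cap E$ is contained in a member of the family for every $H$-closed cut with $q(\mathrm{Fw})\le2m$.*

The idea is that the lists force nearby markers to point to many different chains. The position of a cut on a fraction $\sigma$ of the chains then locates it approximately on all the others.

### 3.3. Performance Guarantees

**Theorem 1.** *Let $G$ be transitive and acyclic, assume A1–A3, and let $0<\varepsilon\le1$. The design procedure adds*

$$O(\kappa^4\varepsilon^{-6}\,\ell\ln2\ell)$$

*outgoing arcs per node to $H_0$. With probability at least $1-2e^{-\ell w}\ge 1-2/(n+2)$, the resulting structure satisfies (i)–(iii) of Proposition 1.*

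**Theorem 2.** *Let $G$ be any acyclic network, assume A1–A3, and let $0<\varepsilon\le1$. Some structure obtained by adding*

$$O(\kappa^4\varepsilon^{-8}\,n\,\ell\,\ln(2\ell)\ln(2n))$$

*arcs of $G$ to $H_0$ satisfies (i)–(iii) of Proposition 1.*

## 4. Applications and Limits

### 4.1. The Roving Team Deployment Problem

Task $u$ occupies a time window $[b_u,e_u]$ of positive length, and $(u,v)$ is an arc when $e_u+\mathrm{travel}(u,v)\le b_v$. This network is acyclic. It is transitive when travel times satisfy the triangle inequality.

Suppose that the triangle inequality holds, and that each task needs a team independently with probability at least $p$. Theorem 1 then applies to every timetable and terminal layout, with $\kappa=1/p$. In particular, if the dedicated routes have bounded average length, a bounded number of transfers per task suffices however large the airport is.

If the windows at each gate do not overlap, we may instead take the gates as the chains. Demand at a gate can then be arbitrarily correlated through the day, provided that different gates are independent. Here $\kappa$ is the number of gates divided by $m$.

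Yan et al. (2018) observed numerically that rarer demand calls for more flexibility. Some dependence on $p$ is indeed necessary. Let $N$ tasks all precede $N$ others, each active independently with probability $p$. As $N\to\infty$ we have $m=(1+o(1))pN$, whereas $\mathbf EZ_H\ge2pN-p^2|H|$. So $\tfrac12$-efficiency requires $\Omega(N/p)$ arcs.

### 4.2. Long Horizons

The next two theorems concern general transitive networks. We call a demand *fair* if it is $0$ or $1$ with equal probability.

**Theorem 3.** *There are constants $c,C,\varepsilon_0>0$ such that each of the following holds, for arbitrarily large $L$, in some transitive network with $n\le L$ nodes and independent fair demands.*

*(a) Every $\varepsilon_0$-efficient structure has at least $n(\ln L)^{c/\ln\ln\ln L}$ arcs.*

*(b) For $\theta=\exp(-C\sqrt{\ln\ln L})$, every $\theta$-efficient structure has at least $\theta\,n\ln L$ arcs.*

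Part (a) rules out a constant number of arcs per task. In part (b), $\theta=(\ln L)^{-o(1)}$ and $\ell\le\ln(2+L)$. Hence the bound in Theorem 1 cannot be replaced by $O(\varepsilon^{-b}\ell^{a})$ for any $b$ and any $a<1$, even when $\kappa=2$.

### 4.3. Moment Information

Distributionally robust models often specify demand only through its first few moments. The next theorem shows that efficiency cannot be guaranteed for every distribution in such a class, even if the designer is told which one applies.

**Theorem 4.** *For every fixed $j\ge2$ there are $c>0$ and transitive networks with $n\to\infty$ and $j$-wise independent fair demands such that, with $w=Z(\mathbf 1)$,*

$$\mathbf EZ\le(\tfrac12+o(1))w,\qquad \mathbf EZ_H\ge(1-o(1))w\ \text{ for every }H\text{ with }|H|\le n^{1+c}.$$

In these networks full flexibility halves the workforce, while every sparse structure is asymptotically no better than dedicated routes.

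## 5. Concluding Remark

Under independent bounded demands with means bounded away from zero, the observation of Yan et al. (2018) holds in every acyclic deployment network: a near-linear number of arcs is almost as efficient as full flexibility. Unlike in single-stage matching, the number of arcs per task must in general grow with the horizon.

Our constants are large, so the guarantees are asymptotic. They apply to the designs of Section 3 and do not analyze the dual-price heuristic. For fixed $\varepsilon$, a gap remains between Theorem 1 and Theorem 3(a). General travel costs, and routing decisions made before later demands are known, are also open.

## Appendix A: Proofs of the Upper Bounds

We begin with two facts about cuts.

**Lemma 1.** *Let $H\supseteq H_0$. Every antichain of $H$ equals $Q\setminus P$ for some $H$-closed cut. For every $H$-closed cut, $Q\setminus P$ meets each chain at most once.*

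*Proof.* Given an antichain $I$, let $Q$ consist of $I$ and all nodes that reach $I$ in $H$, and let $P=Q\setminus I$. The tail of an $H$-arc with head in $Q$ reaches $I$ by a nonempty path, so it lies in $P$. Thus $P$ and $Q$ are closed under predecessors in $H$. They are therefore initial, and the cut is $H$-closed.

Conversely, in an $H$-closed cut, any node with a nonempty $H$-path into $Q$ lies in $P$, by induction backward along the path. This gives the second claim. Q.E.D.

**Lemma 2.** *For every cut $(P,Q)$ and every $d$, with $x=x(d)$,*

$$d(Q\setminus P)+x(\mathrm{Fw})\le Z(d)+x(\mathrm{Bw}).\tag{4}$$

*In particular, $q(\mathrm{Fw})\le m+q(\mathrm{Bw})$.*

*Proof.* For a path $v_1,\dots,v_k$, let $a_i=\mathbf 1[v_i\in Q]$ and $b_i=\mathbf 1[v_i\in P]$. Then

$$\sum_{i\le k}(a_i-b_i)+\sum_{i<k}(b_i-a_{i+1})=a_1-b_k\le1.$$

The first sum counts the nodes of the path in $Q\setminus P$. The second is its number of forward arcs minus its number of backward arcs. Summing over a path decomposition of $x$, which has total weight $Z(d)$, gives (4). Taking expectations gives the last claim. Q.E.D.

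**Proof of Proposition 1.** We use the following theorem of Boucheron et al. (2000). Let $Y\ge0$ be a function of independent variables. Suppose that there are functions $Y_i$, not depending on the $i$th variable, with $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. Then

$$\ln\mathbf Ee^{\lambda Y}\le(e^\lambda-1)\,\mathbf EY\qquad\text{for all real }\lambda.\tag{5}$$

By A2, this applies to $Y=\max_{I\in\mathcal I}d(I)$ whenever every $I\in\mathcal I$ meets each chain at most once. Indeed, let $Y_i$ be the same maximum with the demands on $C_i$ set to zero. If $I$ attains $Y$, then $0\le Y-Y_i\le d(I\cap C_i)\le1$, and these bounds sum to $Y$.

For $F\in\mathcal F$, let $Y_F$ be the maximum of $d(Q\setminus P)$ over the $H$-closed cuts with $\mathrm{Bw}\subseteq F$. The empty cut always qualifies. By Lemma 1 and (2), $Z_H\le\max_FY_F$, and (5) applies to each $Y_F$. By (4), $Y_F\le Z(d)+\sum_{e\in F}x_e(d)$, so $\mathbf EY_F\le(1+\delta)m$. Hence

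$$\ln\mathbf Ee^{\delta Z_H}\le\ln\sum_F\mathbf Ee^{\delta Y_F}\le\delta^2m+(e^\delta-1)(1+\delta)m\le\delta(1+4\delta)m.$$

Jensen's inequality gives (i). Markov's inequality gives $\Pr[Z_H>(1+8\delta)m]\le e^{-4\delta^2m}$, which is (ii).

For (iii), the variational formula for relative entropy gives $\mathbf E_\nu f\le\delta^2m+\ln\mathbf Ee^f$ for bounded $f$. Taking $f=\delta Z_H$ yields $\mathbf E_\nu Z_H\le(1+5\delta)m$. Taking $f=-\delta Z$ and applying (5) to $Z$ yields $\mathbf E_\nu Z\ge(1-\frac32\delta)m$. Finally, $1+5\delta\le(1+8\delta)(1-\frac32\delta)$ for $\delta\le1/8$. Q.E.D.

**Proof of Proposition 2.** Call $(u,v)\in E$ *covered* if the chain of $v$ was on the list at some time during the visit to $u$. Let $U$ be the set of uncovered arcs of $E$. For an arc set $S$, let $\#S$ be the number of markers in $S$, counted with multiplicity. The procedure has two properties.

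- **(P1)** In an $H$-closed cut no covered arc is backward. Indeed, if $(u,v)$ is covered, then $H$ has an arc $(u,v')$ with $v'$ no later than $v$ in the same chain. So $v\in Q$ implies $v'\in Q$, and then $u\in P$. Markers are covered, so no marker is backward.
- **(P2)** Order the markers created on a chain by their time of creation. Their tails are in nondecreasing order, and any $K$ consecutive markers have heads in different chains. The latter holds because a chain stays on the list until $K$ more have been appended.

*Step 1: Markers estimate the mean flow.* We claim that, with probability at least $1-2e^{-\ell w}$, all pairs of initial sets satisfy

$$R\,q(\mathrm{Bw}\cap U)\le2\,\#\mathrm{Bw}+6\ell w,\qquad \#\mathrm{Fw}\le2R\,q(\mathrm{Fw})+3\ell w.\tag{6}$$

Fix an arc set $S$. Let $\Pi$ be the sum, over all trials, of the conditional probability given the past that the trial creates a marker in $S$. An arc that ends up uncovered was eligible to become a marker in every trial at its tail. Therefore

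$$R\,q(S\cap U)\le\Pi\le R\,q(S).$$

A Bernoulli variable $\xi$ with mean $\pi$ satisfies $\mathbf Ee^{\lambda\xi}\le\exp((e^\lambda-1)\pi)$. Conditioning trial by trial, with $\lambda=-1$ and $\lambda=1$, gives

$$\mathbf E\exp\big((1-e^{-1})\Pi-\#S\big)\le1,\qquad \mathbf E\exp\big(\#S-(e-1)\Pi\big)\le1.$$

So each exponent exceeds $3\ell w$ with probability at most $e^{-3\ell w}$. There are $\prod_i(|C_i|+1)^2\le e^{2\ell w}$ pairs of initial sets, and a union bound proves the claim.

From now on, fix an outcome that satisfies (6). By (P1), every $H$-closed cut has $q(\mathrm{Bw}\cap E)\le6\ell w/R\le m$. This proves (a).

For (b), fix an $H$-closed cut $(P,Q)$ with $q(\mathrm{Fw})\le2m$. Let $\varphi_i$ be the number of forward markers created on $C_i$. By (6),

$$\sum_i\varphi_i\le4Rm+3\ell w\le Kw.\tag{7}$$

We will construct initial sets $P'\subseteq P$ and $Q'\supseteq Q$ that have a short description and few backward markers.

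*Step 2: Constructing $P'$.* Select each chain independently with probability $\sigma$. Let $B_i$ be the sequence of markers created on $C_i$ whose heads lie in $Q$. By (P1), their tails lie in $P$. Find the last marker of $B_i$ whose head is in a selected chain, and let $P'_i$ be the prefix of $C_i$ ending at its tail. If there is no such marker, let $P'_i=\emptyset$. In both cases $P'_i\subseteq P$.

Let $r_i$ be the number of markers of $B_i$ with tails outside $P'_i$, and let $g_i$ be the number of chains that contain their heads. These markers form a final segment of $B_i$, and none has its head in a selected chain. Thus $g_i\ge k$ requires that the first $k$ distinct head chains met in reading $B_i$ backward are all unselected. It follows that

$$\Pr[g_i\ge k]\le(1-\sigma)^k,\qquad \mathbf Eg_i\le1/\sigma.$$

The markers with tails in $(P\cap C_i)\setminus P'_i$ are consecutive. Each of them is in $B_i$ or is forward, so there are at most $r_i+\varphi_i$ of them. By (P2), any one chain contains the heads of at most $1+(r_i+\varphi_i)/K$ of them. Hence

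$$r_i\le g_i\Big(1+\frac{r_i+\varphi_i}{K}\Big).$$

If $g_i\le K/2$, this gives $r_i\le2g_i(1+\varphi_i/K)$. Otherwise call $i$ *exceptional* and reset $P'_i=P\cap C_i$, which makes $r_i=0$. By (3), $\sigma K/2\ge(1+\ln\ell)/\tau\ge\ln(1/\sigma)$. So $i$ is exceptional with probability at most $e^{-\sigma K/2}\le\sigma$.

By (7), $\mathbf E\sum_ir_i\le4w/\sigma$. The number of selected chains plus the number of exceptional chains has expectation at most $2\sigma w$. Dividing each quantity by its bound and adding shows that some selection satisfies both

$$\sum_ir_i\le8w/\sigma,\qquad \#\text{selected}+\#\text{exceptional}\le4\sigma w.$$

Fix such a selection and put $P'=\bigcup_iP'_i$.

The set $P'$ is determined by the records $(j,Q\cap C_j)$ for selected $j$ and $(i,P\cap C_i)$ for exceptional $i$. There are $2(n+w)$ possible records of these two types. An $N$-element set has at most $(eN/k)^k$ subsets of size at most $k$, for any real $0<k\le N$. So, as the cut varies, the logarithm of the number of possible sets $P'$ is at most

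$$4\sigma w\ln\frac{e(n+w)}{2\sigma w}\le4\sigma w\big(\ell+1+\ln\ell+\ln\tfrac1\tau\big)\le4\tau w\big(2+\ln\tfrac1\tau\big).\tag{8}$$

*Step 3: Constructing $Q'$.* Call a marker *live* if its tail is outside $P'$. Let $s_j$ be the number of live markers with heads in $Q\cap C_j$. Then $\sum_js_j=\sum_ir_i\le8w/\sigma$. Put $D=8/(\sigma\tau)$ and $k_j=\lfloor s_j/D\rfloor$, so that $\sum_jk_j\le\tau w$.

Let $Q'\cap C_j$ be the longest prefix of $C_j$ that contains the heads of fewer than $(k_j+1)D$ live markers. Then $Q\subseteq Q'$, and

$$\#\mathrm{Bw}(P',Q')\le(1+\tau)wD\le\frac{16w}{\sigma\tau}.\tag{9}$$

The set $Q'$ is determined by $P'$ and the vector $(k_j)$. The number of such vectors is at most $\binom{w+\lfloor\tau w\rfloor}{\lfloor\tau w\rfloor}\le(2e/\tau)^{\tau w}$.

*Step 4: The family.* Take all sets $\mathrm{Bw}(P',Q')\cap U$ that arise in this way. By (P1), each contains the set $\mathrm{Bw}(P,Q)\cap E$ from which it came. By (6), (9), A3 and (3), its weight is at most

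$$\frac1R\Big(\frac{32w}{\sigma\tau}+6\ell w\Big)\le\frac{38\kappa m}{R\sigma\tau}\le\frac{\delta m}2.$$

Let $a=\ln(1/\gamma)$. Since $\gamma\le1/64$, we have $a>4$ and so $2+\ln(1/\tau)\le4a$. By (8) and Step 3, the logarithm of the size of the family is at most

$$5\tau w\big(2+\ln\tfrac1\tau\big)\le20a\tau w=\gamma w/5\le\delta^2m/2.$$

Q.E.D.

**Proof of Theorem 1.** Take $E=A$ and $N_u=R$, so that at most $6R$ arcs are added at each node. By Proposition 2(a) and Lemma 2, every $H$-closed cut has $q(\mathrm{Fw})\le2m$. Proposition 2(b) therefore supplies the family required in Proposition 1. Finally, $e^{\ell w}=(2+n/w)^w\ge n+2$. Q.E.D.

**Proof of Theorem 2.** Without transitivity, the mean flow through a node can be large, so we cannot sample from all arcs. We use two known results on undirected graphs with $N$ vertices and positive edge weights.

- There is a reweighted subgraph with $O(N/\delta^2)$ edges that has the same weighted degrees and preserves every cut within a factor $1+\delta$ (Jambulapati et al. 2024; see also Lau et al. 2024, Theorem 1.2 and Section 4.1).
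- If the graph is connected and $k\ge2$ is an integer, at most $N^k$ cuts have weight at most $k/2$ times the minimum (Karger and Stein 1996).

Form a bipartite graph with two vertices $v^+,v^-$ for each node $v$, and an edge $u^+v^-$ of weight $q_{uv}$ whenever $q_{uv}>0$. A cut $(P,Q)$ corresponds to the vertex set $\{u^+:u\in P\}\cup\{v^-:v\in Q\}$. The edges that cross this set are exactly the forward and backward arcs of positive weight.

Let $q'$ be the reweighting given by the first result, and let $H_1$ be its set of arcs. The quantity

$$\beta=q(\mathrm{Fw})-q(\mathrm{Bw})=\sum_{(u,v)}q_{uv}\big(\mathbf 1[u\in P]-\mathbf 1[v\in Q]\big)$$

depends only on weighted degrees, so it has the same value under $q'$. If the cut is $H_1$-closed, its total crossing weight under $q'$ is therefore $\beta$. Hence $q(\mathrm{Fw})+q(\mathrm{Bw})\le(1+\delta)\beta$. Lemma 2 gives $\beta\le m$, and so

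$$q(\mathrm{Fw})+q(\mathrm{Bw})\le2m,\qquad q(\mathrm{Bw})\le\delta m/2.\tag{10}$$

Put $\lambda=20\ln(2n)/\delta^2$. As long as some component of the bipartite graph has a cut of $q$-weight below $\lambda$, delete the edges of that cut. This happens fewer than $2n$ times. Let $E$ consist of the deleted arcs and the arcs of weight zero, so that $q(E)\le2n\lambda$.

Run the design procedure on $E$ with the smallest admissible $N_u$. Take an outcome that satisfies Proposition 2, and add $H_1$ to obtain $H$. The number of arcs added to $H_0$ is at most $n(K+1)+2n\lambda R+O(n/\delta^2)$, which is the stated bound.

By (10), Proposition 2(b) covers $\mathrm{Bw}\cap E$ for every $H$-closed cut. Also by (10), the set $\mathrm{Bw}\setminus E$ has weight at most $\delta m/2$. It remains to count the possibilities for this set.

Choose one vertex from each remaining component and identify these vertices. The resulting graph is connected, and each of its cuts has weight at least $\lambda$. The crossing edges outside $E$ are either absent or form a cut of this graph, of weight at most $\alpha\lambda$, where $\alpha=2m/\lambda$.

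If $\alpha<1$, there are no such edges. Otherwise there are at most $1+(2n)^{\lceil2\alpha\rceil}$ possibilities for them. At most $\alpha$ components are split, and the crossing edges determine the two sides of each up to a swap. So $\mathrm{Bw}\setminus E$ takes at most

$$2^\alpha\big(1+(2n)^{\lceil2\alpha\rceil}\big)\le(2n)^{5\alpha}=e^{\delta^2m/2}$$

values. The unions of these sets with the sets from Proposition 2(b) form the family required in Proposition 1. Q.E.D.

## Appendix B: Lower Bound Constructions

Notation in this appendix is independent of Appendix A. We describe transitive networks as partial orders, and call an element *active* if its demand is 1. To put blocks *in series* is to place every element of each block below every element of all later blocks. By (2), $Z$ is then the maximum of its values on the blocks.

### (1) Independent Demands

Consider a bipartite graph with sides $U,W$ of size $N$, whose edge set is a disjoint union of induced matchings $M_1,\dots,M_t$ with $r$ edges each. Let $\chi^g\in\{0,1\}^{U\cup W}$ be the indicator vector of the vertices of $M_g$.

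A *test* consists of a weight $\omega\in(0,1]$ and a list of $S$ constraints. The constraints involve Boolean variables $z_v$, $v\in U\cup W$, and auxiliary Boolean variables. The number of variables in each constraint is bounded by an absolute constant. We require the following.

- **(T1)** Every $\chi^g$ extends to an assignment that satisfies all constraints.
- **(T2)** If an assignment violates $f$ constraints, then $(z_v)$ differs from some $\chi^g$ in at most $\omega f$ places.

**Lemma 3.** *Given such a graph and test, let $\rho=r/(N+\omega S)$. There is a transitive network with independent fair demands and $\ln n=O((N+S)/\rho)$ in which every $c\rho$-efficient structure has at least $c\rho^3tn$ arcs. Here $c>0$ is an absolute constant.*

*Proof. Step 1: A weighted graph.* We use a variant of the consistency graph of Feige et al. (1996). The graph $\Gamma$ has vertex weights $c_v$ and three kinds of vertices.

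- Each variable $z$ gives two adjacent *literals* $(z,0)$ and $(z,1)$. Their weight is $\omega$ times the number of constraints containing $z$, plus $1$ if $z$ is one of the $z_v$.
- Each constraint gives a clique, with one vertex of weight $\omega$ for each of its satisfying assignments. Each such vertex is adjacent to the literals that it contradicts.
- Each $v\in U\cup W$ is a vertex of weight $1$, adjacent to $(z_v,0)$. The edges of $M_1,\dots,M_t$ are included.

Call an edge *hard* if it has an endpoint in $W$, and *soft* otherwise. The number $|\Gamma|$ of vertices and the number of soft edges are $O(N+S)$. Moreover,

$$\sum_vc_v+\sum_{uv\text{ soft}}\min(c_u,c_v)=O(N+\omega S).$$

Let $c_0=\omega S+\sum_zc_{(z,0)}$. By (T1), for each $g$ there is a vertex set $X_g$ of weight $c_0+2r$ that spans only the edges of $M_g$.

On the other hand, every independent set of $\Gamma$ has weight at most $c_0+r$. To see this, suppose that the set contains neither literal of $z$. Inserting $(z,0)$ and removing its neighbors does not reduce the weight. So we may assume that the literals in the set form an assignment, which violates $f$ constraints, say. The constraint vertices then contribute at most $\omega(S-f)$. Every $v\in U\cup W$ in the set has $z_v=1$. For the index $g$ given by (T2), at most $r$ of these vertices lie on $M_g$, and at most $\omega f$ lie elsewhere. This proves the bound.

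*Step 2: A gadget for soft edges.* For now we allow *sure* elements, whose demand is always 1, as well as independent fair elements. A gadget has eight elements. For $i=1,2$, two fair elements lie below a sure *terminal* $a_i$. Two further sure elements lie below all six of these.

Let $l_i$ be the number of active fair elements below $a_i$. For $x_1,x_2\in\{0,1\}$, the largest demand of an antichain that avoids $a_i$ whenever $x_i=1$ is

$$\zeta(x_1,x_2)=\max\{2,\ \max(l_1,1-x_1)+\max(l_2,1-x_2)\}.$$

We have $\mathbf E2^{\zeta(0,0)}=25/4$. Setting $x_1=1$ changes $\zeta$ only when $(l_1,l_2)=(0,2)$, and then from 3 to 2. The same holds for $x_2$ with $(2,0)$. Hence $\mathbf E2^{\zeta(x_1,x_2)}=(25-x_1-x_2)/4$. Equivalently,

$$\log_2\mathbf E2^{\zeta(x_1,x_2)}=\log_2\tfrac{25}4-\alpha(x_1+x_2)-\beta x_1x_2,\tag{11}$$

where $\alpha=\log_2\frac{25}{24}$ and $\beta=\log_2\frac{576}{575}>0$.

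*Step 3: A block.* Let $M=\lceil C_1(N+S)/r\rceil$ and $D=Mr$, where $C_1$ is a large constant. Build a partial order as follows.

- Each soft edge $uv$ gets $b_{uv}=\lceil M\min(c_u,c_v)/\beta\rceil$ gadgets. One terminal of each is attached to $u$ and the other to $v$.
- Each vertex $v$ gets a *bundle* of $n_v=\lfloor Mc_v+\alpha\sum_ub_{uv}\rfloor$ incomparable sure elements, placed below all terminals attached to $v$.
- For each hard edge $vv'$ with $v'\in W$, the bundle of $v$ is placed below the bundle of $v'$.

Terminals and the bundles of $W$ are maximal, and all other bundles are minimal. So these relations are already transitive.

The number $s$ of elements satisfies $D\le s=O(M(N+\omega S))$. In particular, $s=O(D/\rho)$ and $s=O(D^2)$, with constants independent of $C_1$. Fix $C_1$ so large that

$$2|\Gamma|+\log_2(4s(s+1))+1\le D/4.\tag{12}$$

For $X\subseteq V(\Gamma)$ with indicator vector $x$, put

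$$Y_X=\sum_vn_vx_v+\sum_{\text{gadgets}}\zeta(x_u,x_v).$$

Let $B$ be $\log_2\frac{25}4$ times the number of gadgets. By (11) and independence,

$$\log_2\mathbf E2^{Y_X}=B+\sum_v\Big(n_v-\alpha\sum_ub_{uv}\Big)x_v-\beta\sum_{uv\text{ soft}}b_{uv}x_ux_v.$$

For $X=X_g$, this is at least

$$\Lambda:=B+M(c_0+2r)-|\Gamma|\ge0.$$

If $X$ spans no hard edge, it is at most $B+M(c_0+r)$. Indeed, deleting the lighter endpoint of each soft edge in $X$ leaves an independent set, and the last sum is at least $M$ times the deleted weight.

For any antichain of the block, the set $X$ of vertices whose bundles it meets spans no hard edge, and the demand of the antichain is at most $Y_X$. Summing over $X$, we obtain

$$\log_2\mathbf E2^{Z(\text{block})}\le\Lambda-D+2|\Gamma|.\tag{13}$$

*Step 4: The network.* Each $Y_{X_g}$ is an integer in $[0,s]$, so it takes some value $y_g$ with probability at least $2^{\Lambda-y_g}/(s+1)$. By the pigeonhole principle, there are $y\in[0,s]$ and a set $\mathcal G$ of at least $tD/(11s)$ indices with $y\le y_g\le y+D/10$ for all $g\in\mathcal G$.

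Replace every sure element by a chain of $k=\lceil\log_2(20s/D)\rceil$ fair elements, which inherit its relations. The bound (13) still holds. All these chains contain an active element with probability at least $(1-2^{-k})^s\ge2^{-D/10}$. Let $\mathcal E_g$ be the event that they do and that $Y_{X_g}\ge y$. For $g\in\mathcal G$,

$$\Pr[\mathcal E_g]\ge\pi:=2^{\Lambda-y-D/5}/(s+1).$$

The network consists of $T=2\lceil s/\pi\rceil\le4s/\pi$ independent blocks in series. It has $n\le Tks$ nodes, so $\ln n=O(s)=O((N+S)/\rho)$. By Jensen's inequality, (13) and (12),

$$\mathbf EZ\le\log_2T+\Lambda-D+2|\Gamma|\le y-D/2-1.\tag{14}$$

*Step 5: Sparse structures fail.* Suppose that $|H|\le TD|\mathcal G|/8$. Then at least $T/2$ blocks contain at most $D|\mathcal G|/4$ arcs of $H$. The matchings are disjoint, so in each such block we can fix $g\in\mathcal G$ for which at most $D/4$ arcs of $H$ join bundles matched by $M_g$.

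If $\mathcal E_g$ occurs in that block, take active elements that realize $Y_{X_g}$, with one from each replacement chain used. Two of them are comparable only if they lie in bundles matched by $M_g$. An $H$-path between two such elements must use an arc from the replacement chain of one to that of the other. Deleting one element for each such arc leaves an antichain of $H$ with demand at least $y-D/4$.

This happens in some block with probability at least $1-(1-\pi)^{T/2}\ge1-e^{-s}$. Since $y\le s$, we get $\mathbf EZ_H\ge y-D/4-1$. By (14), $\mathbf EZ_H-\mathbf EZ\ge D/4$ and $\mathbf EZ<s$. So $H$ is not $D/(4s)$-efficient.

Finally, $D/s=\Omega(\rho)$ and $k=O(s/D)$, so

$$\frac{TD|\mathcal G|}{8}\ge\frac{nt}{88k}\Big(\frac Ds\Big)^2=\Omega(\rho^3tn).$$

Q.E.D.

**Proof of Theorem 3.** (a) For arbitrarily large $N$, Fischer et al. (2002) construct graphs of the above kind with $r=\Omega(N)$ and $t=N^{\Omega(1/\ln\ln N)}$.

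For the test we use assignment testers (Dinur 2007, Section 9). There is a constant $c_1>0$ such that every Boolean circuit can be converted into polynomially many constraints of constant arity, on its inputs and auxiliary Boolean variables, with two properties. Every accepted input extends to a satisfying assignment. Any assignment whose input part has relative Hamming distance $\eta$ from the accepted inputs violates at least a fraction $c_1\eta$ of the constraints.

Apply this to a circuit of size $O(tN)$ that accepts exactly $\chi^1,\dots,\chi^t$. Take $\omega=2N/(c_1S)$, repeating the list of constraints if necessary so that $\omega\le1$. This is a test with $S=N^{O(1)}$ and $\rho=\Omega(1)$. Lemma 3 gives the claim, with $\ln L$ equal to a suitable fixed power of $N$.

(b) Let $t$ be a large power of two. Behrend (1946) gives a set $\mathcal B\subseteq\{1,\dots,t\}$ with no three-term progression and size $r=te^{-O(\sqrt{\ln t})}$. It consists of numbers whose digits in a suitable base are small and have a fixed sum of squares. So membership in $\mathcal B$ is decided by a circuit of size $(\ln t)^{O(1)}$.

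Following Ruzsa and Szemerédi (1978), let $U$ and $W$ be copies of $\{1,\dots,3t\}$, and let

$$M_g=\{(g+a,\,g+2a):a\in\mathcal B\},\qquad 1\le g\le t.$$

These matchings are disjoint. They are also induced: if $(g+a,g+2b)$ is an edge with $a,b\in\mathcal B$, then $2b-a\in\mathcal B$, which forces $a=b$.

For the test, use $\log_2t$ shared variables to encode $g$. Give each $v\in U\cup W$ its own circuit of size $(\ln t)^{O(1)}$ that computes $\chi^g_v$ and has output variable $z_v$. Impose one constraint per gate. If $z_v\ne\chi^g_v$, then some gate of this circuit is violated. So we have a test with $\omega=1$, $S=t(\ln t)^{O(1)}$ and $\rho=e^{-O(\sqrt{\ln t})}$.

Lemma 3 gives a network with $n\le L$, for some $L$ with $t\le\ln L\le te^{O(\sqrt{\ln t})}$. If $C$ is large enough, then $\theta\le c\rho$ and $\theta\ln L\le c\rho^3t$. This proves the claim. Q.E.D.

### (2) Limited Independence

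**Proof of Theorem 4.** Let $k$ be large. Take *cells* $(i,h)$, where $i$ and $h$ are integers with $1\le i\le2k$ and $|h|\le40k^3$. Declare $(i,h)<(i',h')$ if either

$$i=i'\text{ and }h<h',\qquad\text{or}\qquad i\le k<i'\text{ and }h'-h\ge(i'-i)(i+i')^2.$$

This relation is transitive. A block is obtained by replacing every cell with $k$ incomparable nodes. It has $s=O(k^5)$ nodes, and its largest antichain has size $w=2k^2$.

For integers $g,y$ with $|g-2k-1|\le\sqrt k$ and $1\le y\le k^3$, the *pattern* $(g,y)$ consists of the $2k$ cells $(i,h_i)$, where $h_i=y+2gi^2-g^2i$. There are at least $k^{7/2}$ patterns. We have

$$h_{i'}-h_i=(i'-i)\big((i+i')^2-(g-i-i')^2\big).$$

So two cells of a pattern are comparable exactly when $i\le k<i'$ and $i+i'=g$. These pairs form a matching of size at least $k-\sqrt k$. Each pair determines its pattern. Since the defining inequality is tight, no cell lies between the two cells of a pair.

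Let $\mu$ be the law of the demand vector whose active nodes are exactly those of a uniformly random pattern. For a set $J$ of nodes of the block, write $\psi_J(d)=\prod_{v\in J}(2d_v-1)$. Put $\eta=(s+1)^{-j}$ and

$$\phi(d)=1-\eta\sum_{|J|\le j}(\mathbf E_\mu\psi_J)\,\psi_J(d).$$

Then $0\le\phi\le2$, and $\phi$ has mean $1-\eta$ under the uniform law. Give a block the law $\eta\mu+\phi\cdot\text{uniform}$, and call the block *special* when it is drawn from the first component. Every $\psi_J$ with $1\le|J|\le j$ has mean zero under this law, so the demands are fair and $j$-wise independent.

The network consists of $T=k/\eta$ independent blocks in series. Its demands are again $j$-wise independent, and $n=sT=k^{O(j)}$.

In a special block, every antichain has demand at most $k(k+\sqrt k)$. By Hoeffding's inequality and $\phi\le2$, with probability at least $1-2ne^{-2k^{1/3}}$ no cell in a nonspecial block has more than $k/2+k^{2/3}$ active nodes. An antichain meets at most $2k$ cells. Hence $\mathbf EZ\le(1+o(1))k^2=(\frac12+o(1))w$.

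Now let $|H|\le nk^{1/4}$. Some block is special with probability at least $1-e^{-k}$. On this event, choose a special block uniformly at random. The pair consisting of this block and its pattern is uniform over at least $Tk^{7/2}$ possibilities. Each arc of $H$ joins two active nodes of the chosen block for at most one of these possibilities.

Any $H$-path between two active nodes of the chosen block is a single arc. Deleting one endpoint of each such arc therefore leaves an antichain of $H$. It follows that

$$\mathbf EZ_H\ge(1-e^{-k})\Big(2k^2-\frac{|H|}{Tk^{7/2}}\Big)\ge2k^2-O(k^{7/4})=(1-o(1))w.$$

Since $k^{1/4}\ge n^c$ for some $c=c(j)>0$, the theorem follows. Q.E.D.
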